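# The exact gain from each inertial term in multi-inertial proximal methods and applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much $b$ inertial terms can accelerate a fixed proximity operator with contraction factor $1-q$. For affine operators and constant coefficients, we find the optimal linear rate and coefficients attaining it for every $b$ and $q$. As $q\to0$, this rate is $1-(2\cos\frac{\pi}{b+2}+o(1))\sqrt q$. For proximity operators of arbitrary strongly convex functions on Hilbert spaces, the optimal worst-case rate with constant coefficients is $1-(\cos\frac{\pi}{2b+2}+o(1))\sqrt q$. Thus every additional term strictly improves the leading constant. This improvement disappears if the constant coefficients must be non-negative. On affine operators we also find the optimal leading constant for arbitrary variable coefficients. The results apply to affine split problems and to strongly convex split problems with one nonzero operator.

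**Keywords:** Multi-inertial extrapolation, proximal point algorithm, optimal convergence rate, split variational inclusion, extremal polynomials.

**2020 MSC:** 47J25, 65K10, 90C25, 30C10.

## 1. Introduction

Let $\mathcal F:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $\mathcal G_i$ be maximal monotone on $\mathcal H_i$. The split variational inclusion problem (SVIP) asks for $u^*$ with $0\in\mathcal G_1(u^*)$ and $0\in\mathcal G_2(\mathcal Fu^*)$. Writing $\mathcal J^{\mathcal G}_\alpha=(I+\alpha\mathcal G)^{-1}$, the method of Byrne et al. [3] iterates the operator

$$\mathcal T=\mathcal J_\alpha^{\mathcal G_1}\big(I-\lambda\mathcal F^*(I-\mathcal J_\alpha^{\mathcal G_2})\mathcal F\big).\tag{1.1}$$

For $\mathcal G_2=0$ this is the proximal point algorithm. Alvarez and Attouch [1] added one inertial term to it, following Polyak [18]. With $b$ terms, the iteration becomes

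$$u_{k+1}=\mathcal T\Big(u_k+\sum_{s=1}^b\theta_{s,k}(u_{k-s+1}-u_{k-s})\Big).\tag{1.2}$$

Convergence of such schemes is studied in [4, 7, 11, 15]. Liang [15] observed that a negative second coefficient can be helpful.

Recently, Kesornprom et al. [13] proved weak convergence of a self-adaptive multi-inertial method for the SVIP with non-negative summable coefficients. Their experiments improve up to three terms and then level off. This raises a basic question: how much can the $b$-th inertial term gain?

The two extreme cases are known. Consider $\mathcal T=I-\nabla f/L$, where $f$ is $L$-smooth and $qL$-strongly convex, and write the best rate with constant coefficients as $1-(c+o(1))\sqrt q$.

- On quadratics, one term gives $c=1$, and the optimum over all first-order methods is the Chebyshev value $c=2$. For affine $\mathcal T$, (1.2) with constant coefficients is stationary Anderson acceleration. Its optimal parameters have been derived for $b=1$ and searched for numerically when $b\ge2$ [5, 22].
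- On general $f$, one term gives $c=1/\sqrt2$, by Pasechnyuk-Vilensky and Takáč [16]; see also [17]. The optimum over all first-order methods is $c=1$ [8, 21].

To our knowledge, neither optimum has been determined for a fixed $b\ge2$.

In this paper we determine both for every $b$, together with two related constants.

| Operators, coefficients | $c$ | $b=1$ | $2$ | $3$ | $4$ | $\infty$ |
|---|---|---|---|---|---|---|
| affine, constant (Theorem 3.2) | $2\cos\frac\pi{b+2}$ | 1 | 1.414 | 1.618 | 1.732 | 2 |
| general, constant (Theorem 3.7) | $\cos\frac\pi{2b+2}$ | 0.707 | 0.866 | 0.924 | 0.951 | 1 |
| affine, variable (Theorem 3.9) | $\frac{2\sqrt{b(b+2)}}{b+1}$ | 1.732 | 1.886 | 1.936 | 1.960 | 2 |

In the first row we obtain the exact rate for every $q\in(0,1)$. With non-negative constant coefficients, the first two rows stay at their values for $b=1$ (Corollary 3.8). Throughout, the operator $\mathcal T$ is fixed and only the extrapolation is optimized.

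We use several earlier ideas. The constant in the first row is tied to the Koebe problem for real polynomials [2, 6], and we solve a version of that problem at an interior point of the disc. Our nonlinear upper bound uses a multiplier inequality of the type in [14]. Cycles as counterexamples come from [10]. Spiral trajectories and their duality with multipliers come from [16, 17], and the first inequality in (3.9) corresponds to the flow bound of [16]. The main new step is a nonlinear lower bound that holds for all coefficient vectors of a given length. It uses a factorization to control the coefficients, and then constructs a periodic orbit.

## 2. Preliminaries

Let $\mathbb D$ be the open unit disc and $\mathbb T$ the unit circle. For a power series $F$, we write $F_j$ for its $j$-th coefficient, with $F_j=0$ for $j<0$. Fix $b\ge1$ and $q\in(0,1)$. We consider two classes of operators, on arbitrary real Hilbert spaces.

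- $\mathcal P_q$ consists of the **proximity operators** $\mathcal J_1^{\partial g}$, where $g$ is proper, lower semicontinuous and $\mu$-strongly convex, with $\mu=q/(1-q)$.
- $\mathcal L_q\subset\mathcal P_q$ consists of the **affine** maps $u\mapsto u^*+\mathcal A(u-u^*)$, where $\mathcal A$ is self-adjoint and $0\preceq\mathcal A\preceq(1-q)I$.

By Fenchel duality, $\mathcal P_q$ is also the class of maps $I-\nabla f/L$ with $f$ $L$-smooth and $qL$-strongly convex. Each $\mathcal T\in\mathcal P_q$ has a unique fixed point $u^*$.

Let $\mathcal C$ be the class of holomorphic functions on $\mathbb D$ with real coefficients, positive real part and value $1$ at $0$. Let $\mathcal V$ be the class of holomorphic functions on $\mathbb D$ with non-negative coefficients and value $1$ at $0$.

**Lemma 2.1** (Herglotz). *The class $\mathcal C$ is compact for locally uniform convergence. For $\Phi\in\mathcal C$ there is a probability measure $m$ on $[0,\pi]$ such that $\Phi_j=2\int\cos j\phi\,dm$ for $j\ge1$. Consequently,*

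$$\frac{1+r}{1-r}\Phi(r)=\int\frac{(1+r)^2}{1-2r\cos\phi+r^2}\,dm(\phi)$$

*is non-decreasing in $r\in[0,1)$.*

For $\rho\in(0,1)$ and $\ell\in\{1,2\}$, put

$$\mathcal B_\ell(v)=v^{b+3-\ell}\Big(\frac{v+\rho}{1+\rho v}\Big)^\ell,\qquad \Theta_\ell(\psi)=(b+3)\psi-2\ell\arg(1+\rho e^{\mathrm i\psi}).$$

Then $\mathcal B_\ell(e^{\mathrm i\psi})=e^{\mathrm i\Theta_\ell(\psi)}$ and $\Theta_\ell'>0$. The next lemma is a Szegő quadrature formula [12].

**Lemma 2.2.** *Let $v_1,\dots,v_{b+3}\in\mathbb T$ be the roots of $\mathcal B_\ell=\varsigma$, where $\varsigma=\pm1$. There are $m_i>0$ such that every real trigonometric polynomial $t$ of degree at most $b+2$ satisfies*

$$\frac1{2\pi}\int_0^{2\pi}\frac{t(e^{\mathrm i\psi})}{|1+\rho e^{\mathrm i\psi}|^{2\ell}}\,d\psi=\sum_i m_i\,t(v_i).$$

*Proof.* Let $F$ be the integrand. On $\mathbb T$ we have $F\mathcal B_\ell=t(v)v^{b+3}(1+\rho v)^{-2\ell}$, which extends holomorphically to the closed disc and vanishes at $0$. Hence $\int F\mathcal B_\ell^j\,d\psi=0$ for $j\geq1$, and by conjugation for $j\le-1$. So the integral is unchanged when $F$ is multiplied by $(1-r^2)/|\varsigma-r\mathcal B_\ell|^2$. Letting $r\uparrow1$ gives $\sum_iF(v_i)/|\mathcal B_\ell'(v_i)|$. □

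## 3. Main results

**Algorithm 3.1** (Multi-inertial proximal method).
**Initialization:** Choose $\theta=(\theta_1,\dots,\theta_b)\in\mathbb R^b$ and arbitrary points $u_{1-b},\dots,u_1$. For $k\ge1$, compute

$$\begin{cases}z_k=u_k+\sum_{s=1}^b\theta_s(u_{k-s+1}-u_{k-s}),\\ u_{k+1}=\mathcal Tz_k.\end{cases}$$

For a class $\mathcal K$ of operators, define

$$r(\theta,\mathcal K)=\sup\ \limsup_{k\to\infty}\|u_k-u^*\|^{1/k},\qquad r_b(\mathcal K)=\inf_{\theta\in\mathbb R^b}r(\theta,\mathcal K),$$

where the supremum is over $\mathcal T\in\mathcal K$ and all initial points. We associate with $\theta$ the polynomial

$$X(w)=q+(1-q)(1-w)\Big(1-\sum_{s=1}^b\theta_sw^s\Big).\tag{3.1}$$

This is a bijection from $\mathbb R^b$ onto the real polynomials of degree at most $b+1$ with $X(0)=1$ and $X(1)=q$. Moreover,

$$\xi_k:=(1-q)z_{k-1}-u_k=-\sum_jX_ju_{k-j}.\tag{3.2}$$

For a proposed rate $\rho$ we write $\chi(w)=X(w/\rho)$. Thus $\chi(0)=1$ and $\chi(\rho)=q$.

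We first treat affine operators.

**Theorem 3.2.** *For $\rho\in(0,1)$, let $\psi\in(0,\pi)$ solve $\Theta_1(\psi)=2\pi$, and put*

$$\Lambda_b(\rho)=\frac{(1-\rho)^2}{1+2\rho\cos\psi+\rho^2}.$$

*Then $\Lambda_b$ is a decreasing bijection of $(0,1)$, and*

(i) *$r_b(\mathcal L_q)=\Lambda_b^{-1}(q)$, and this rate is attained by the coefficients defined by (3.4);*

(ii) *$r_{b+1}(\mathcal L_q)<r_b(\mathcal L_q)$ for every $q$;*

(iii) *$r_b(\mathcal L_q)=1-\big(2\cos\frac\pi{b+2}+o(1)\big)\sqrt q$ as $q\to0$.*

*Proof.* For the scalar map $u\mapsto tu$, the nonzero characteristic roots of the recurrence are the reciprocals of the solutions of $tX(w)=t-(1-q)$. Letting $t$ run over $(0,1-q]$, we see that $r(\theta,\mathcal L_q)\le\rho$ implies

$$\chi(\mathbb D)\cap(-\infty,0]=\emptyset.\tag{3.3}$$

Conversely, under (3.3) the companion matrices for $t\in[0,1-q]$ are uniformly bounded and have spectral radius at most $\rho$. Their $k$-th powers are then uniformly $O(k^b\rho^k)$, and the spectral theorem gives $r(\theta,\mathcal L_q)\le\rho$.

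We show that $\Lambda_b(\rho)$ is the minimum of $\chi(\rho)$ over real polynomials of degree at most $b+1$ that satisfy $\chi(0)=1$ and (3.3). Put

$$\zeta=\tfrac12(w+w^{-1}),\quad\zeta_\rho=\tfrac12(\rho+\rho^{-1}),\quad x_*=-\cos\psi,\quad d\sigma=\frac1\pi\sqrt{\frac{1+x}{1-x}}\,dx\ \text{ on }(-1,1).$$

Then $\Lambda_b(\rho)=(\zeta_\rho-1)/(\zeta_\rho-x_*)$.

Apply Lemma 2.2 with $\ell=\varsigma=1$ and $x=-\operatorname{Re}v$. For every polynomial $p$ of degree at most $b+1$, it expresses $\int p(x)(\zeta_\rho-x)^{-1}d\sigma$ as a positive combination of the values $p(-\operatorname{Re}v_i)$ with $v_i\ne1$. The node $v=1$ drops out because of the factor $1+x$. All remaining points $-\operatorname{Re}v_i$ lie in $[x_*,1]$.

*Step 1: construction.* Define a polynomial $S$ of degree $b$ by $S(\cos\phi)=a\prod|e^{\mathrm i\phi}+v_i|^2$. The product is over the $b$ nodes other than $1$ and $e^{\pm\mathrm i\psi}$, and $a>0$ is chosen so that $\int S\,d\sigma=1$. Let

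$$\chi(w)=\int\frac{\zeta-1}{\zeta-x}S(x)\,d\sigma=1-\frac1\pi\int_{-1}^1\frac{S(x)\sqrt{1-x^2}}{\zeta-x}\,dx.\tag{3.4}$$

We have $(\zeta-x)^{-1}=2\sum_{j\ge0}U_j(x)w^{j+1}$, where $U_j$ are the Chebyshev polynomials of the second kind. By orthogonality, $\chi$ is a polynomial of degree at most $b+1$ with $\chi(0)=1$. It is non-real for non-real $\zeta$ and positive for real $|\zeta|>1$, so (3.3) holds.

The quadrature formula gives $\int(x-x_*)S(x)(\zeta_\rho-x)^{-1}d\sigma=0$. Since $\int S\,d\sigma=1$, this means $\chi(\rho)=\Lambda_b(\rho)$.

*Step 2: optimality.* Let $\chi$ be any nonconstant admissible polynomial. Replacing it by $\chi(rw)$ and letting $r\uparrow1$ at the end, we may assume that it omits $(-\infty,0]$ on the closed disc. Write

$$\chi(w)=R(\zeta)-\tfrac12(w-w^{-1})S(\zeta)$$

with real polynomials $R$ and $S$, where $\deg S\le b$. At $\pm1$ and at the zeros of $S$ in $[-1,1]$, the boundary value of $\chi$ is real. Hence $R>0$ at these points.

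Let $[\alpha_j,\beta_j]$ be the nondegenerate components of $\{x\in[-1,1]:S(x)\le0\}$ with $\beta_j>x_*$. Let $x_0$ be the smallest of $x_*$ and the $\alpha_j$, and put

$$W(\zeta)=\frac{\zeta-x_0}{\zeta-1}\prod_j\frac{\zeta-\beta_j}{\zeta-\alpha_j}.$$

Its poles $p$ are simple and lie among $1$ and the points $\alpha_j>x_0$. The intervals are disjoint, so the residues $r_p$ are positive. Also, $\widetilde S=(\zeta-1)SW$ is a polynomial of degree at most $b+1$ that is non-negative on $[x_*,1]$.

We claim that

$$\chi W=1+\sum_p\frac{r_pR(p)}{\zeta-p}+\int\frac{\widetilde S(x)}{\zeta-x}\,d\sigma.\tag{3.5}$$

Indeed, $\chi W=RW+\frac{1+w}{1-w}\widetilde S(\zeta)$ and $\int(\zeta-x)^{-1}d\sigma=\frac{1+w}{1-w}-1$. So the two sides of (3.5) differ by a polynomial in $\zeta$. Both tend to $1$ as $\zeta\to\infty$, which proves the claim.

At $\zeta=\zeta_\rho$ the sum in (3.5) is non-negative, and so is the integral, by the quadrature formula. Hence $\chi(\rho)\ge1/W(\zeta_\rho)$. Each factor in the product is at most $1$ at $\zeta_\rho$. If $x_0=\alpha_j<x_*$, then the $j$-th factor replaces $\zeta_\rho-x_0$ by $\zeta_\rho-\beta_j<\zeta_\rho-x_*$. In all cases $W(\zeta_\rho)\le(\zeta_\rho-x_*)/(\zeta_\rho-1)$, so $\chi(\rho)\ge\Lambda_b(\rho)$.

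*Step 3: conclusion.* The polynomial (3.4) strictly decreases on $(0,1)$, so the minimum $\Lambda_b$ does too. It is continuous, with limits $1$ and $0$ at the endpoints. This proves (i).

For fixed $\rho$, the angle $\psi$ strictly decreases with $b$, which gives (ii). As $\rho\to1$, we have $\Theta_1(\psi)\to(b+2)\psi$ on $[0,\pi)$. Thus $\psi\to2\pi/(b+2)$, and (iii) follows. □

We now turn to general proximity operators and begin with the upper bound.

**Theorem 3.3.** *For $\rho\in(0,1)$, let $\psi\in(0,\pi)$ solve $\Theta_2(\psi)=\pi$, and put*

$$\Pi_b(\rho)=\frac{(1-\rho^2)^2}{1+2\rho\cos\psi+\rho^2}.$$

*For each $q\in(0,1)$ there is $\rho$ with $\Pi_b(\rho)=q$. For any such $\rho$, the coefficients defined by (3.6) give $\|u_k-u^*\|=O(\rho^k)$ for every $\mathcal T\in\mathcal P_q$ and all initial points. Moreover, $(1-\rho)/\sqrt q\to\cos\frac\pi{2b+2}$ as $q\to0$.*

*Proof.* The function $\Pi_b$ is continuous, has limits $1$ and $0$ at the endpoints, and satisfies $\Pi_b(\rho)\ge(1-\rho)^2$. As $\rho\to1$ we have $\psi\to\pi/(b+1)$. This gives the first and last assertions.

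Let $P(w)=\prod(w+v_i)$, where $v_i$ runs over the $b+1$ roots of $\mathcal B_2=-1$ other than $e^{\pm\mathrm i\psi}$. On $\mathbb T$ put $h=a|P(w)|^2/|1-\rho w|^2$, with $a>0$ chosen so that $h$ has mean $1$. Using its Fourier coefficients $\hat h(j)$, define

$$\Phi(w)=1+2\sum_{j\ge1}\hat h(j)w^j,\qquad\chi(w)=(1-\rho w)\Phi(w).\tag{3.6}$$

The function $(1-\rho w)h=a|P|^2/(1-\rho\bar w)$ has no frequency above $b+1$. So $\chi$ is a real polynomial of degree at most $b+1$. The Poisson formula and Lemma 2.2 give

$$\chi(\rho)=(1-\rho^2)^2\,\frac{\int_{\mathbb T}|P|^2|1-\rho w|^{-4}}{\int_{\mathbb T}|P|^2|1-\rho w|^{-2}}=\Pi_b(\rho)=q.$$

Hence $X(w)=\chi(\rho w)$ defines $\theta$ through (3.1).

Normalize $u^*=0$ and $g(0)=0$. The function $\tilde g=(1-q)(g-\frac\mu2\|\cdot\|^2)$ is convex and non-negative, and $\xi_k\in\partial\tilde g(u_k)$ for $k\ge2$. Since $\tilde g(\rho^2u)\le\rho^2\tilde g(u)$, we obtain

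$$\tilde g(u_k)-\rho^2\tilde g(u_{k-1})\le\langle\xi_k,u_k-\rho^2u_{k-1}\rangle,\qquad k\ge3.\tag{3.7}$$

Set $u_k=0$ for $k<1-b$, and put $e_k=\rho^{-k}(u_k-\rho^2u_{k-1})$. By (3.2), $\rho^{-k}\xi_k=-\sum_j\Phi_je_{k-j}$ for $k\ge2$.

Multiply (3.7) by $\rho^{-2k}$, sum up to $K$, and add the finitely many terms with $k\le2$. For a constant $C$ independent of $K$, we get

$$C\ge\sum_{k\le K}\Big\langle\sum_j\Phi_je_{k-j},e_k\Big\rangle=\frac1{2\pi}\int_{\mathbb T}\Big\|\sum_{k\le K}e_kw^k\Big\|^2h(w)\,|dw|\ge\frac a4\|e_K\|^2.$$

Here the norm in the integral is that of the complexified space. The last inequality follows from $h\ge a|P|^2/4$ and Parseval's identity, because $e_K$ is the top coefficient of $P(w)\sum_{k\le K}e_kw^k$.

Thus $\{e_k\}$ is bounded. Since $\rho^{-k}u_k=\rho\cdot\rho^{-(k-1)}u_{k-1}+e_k$, the sequence $\{\rho^{-k}u_k\}$ is bounded too. □

The matching lower bound needs three lemmas. The first produces slow trajectories.

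**Lemma 3.4.** *Let $0<\rho\le1$, let $\nu$ be a probability measure on $\mathbb T$, and put $c_n=-\int\operatorname{Re}[\chi(w)\bar w^n]\,d\nu$. Suppose that some $\gamma,\gamma'\ge0$ satisfy*

$$c_0=\gamma+\gamma',\qquad c_n\le\rho^{-n}\gamma+\rho^n\gamma'\quad(n\in\mathbb Z).\tag{3.8}$$

*Then $r(\theta,\mathcal P_q)\ge\rho$.*

*Proof.* In $L^2(\nu;\mathbb C)$, regarded as a real Hilbert space, take $u_k(w)=(\rho/w)^k$ for $k\in\mathbb Z$. Then $\|u_k\|=\rho^k$. Formula (3.2) gives $\xi_k=-\chi u_k$, so $\langle\xi_k,u_{k-n}\rangle=\rho^{2k-n}c_n$. Define

$$\tilde g(u)=\max\Big\{0,\ \sup_{k\in\mathbb Z}\big[\rho^{2k}\gamma+\langle\xi_k,u-u_k\rangle\big]\Big\}.$$

By (3.8), $\tilde g(0)=0$ and $\tilde g(u_k)=\rho^{2k}\gamma$. Hence $\xi_k\in\partial\tilde g(u_k)$. Therefore $\{u_k\}$ is a trajectory of Algorithm 3.1 for $g=\tilde g/(1-q)+\frac\mu2\|\cdot\|^2$, whose minimizer is $0$. □

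**Lemma 3.5.** *If $r(\theta,\mathcal P_q)<\rho<1$, then $\chi=(1-\rho w)\Phi V$ on $\mathbb D$ for some $\Phi\in\mathcal C$ and $V\in\mathcal V$.*

*Proof.* By Lemma 3.4, the system (3.8) has no solution $(\nu,\gamma,\gamma')$. Its equality constraint bounds $\gamma$ and $\gamma'$. By compactness, a finite subsystem with $|n|\le n_0$ has no solution.

The vectors $(c_n)_{|n|\le n_0}$ form a compact convex set as $\nu$ varies. This set misses the polyhedral cone of vectors satisfying the subsystem for some $\gamma,\gamma'\ge0$. Strict separation gives numbers $\lambda_n$, non-negative for $n\ne0$, such that $\sum\lambda_n\rho^{\pm n}\le0$ and $\sum\lambda_nc_n>0$ for every $\nu$. Necessarily $\lambda_0<0$, and we normalize $\lambda_0=-1$.

Put $Y(w)=\sum_{n\ne0}\lambda_nw^n$ and $M=1-Y$. Taking point masses for $\nu$, we obtain

$$\operatorname{Re}[\chi\overline M]>0\ \text{ on }\mathbb T,\qquad Y(\rho)\le1,\qquad Y(1/\rho)\le1.$$

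We use the Wiener–Hopf factorization of random walk theory [9]. Unless $Y=0$, the function $Y(e^t)$ is strictly convex in $t$. Hence $|Y|<1$ on the annulus $\rho<|w|<1/\rho$. There,

$$-\log M=\sum_{j\ge1}Y^j/j=\sum_{n\in\mathbb Z}l_nw^n,\qquad l_n\ge0.$$

The functions $M_\pm(w)=\exp(-\sum_{n\ge1}l_{\pm n}w^n)$ are holomorphic and zero-free for $|w|<1/\rho$, and

$$M(w)=e^{-l_0}M_+(w)M_-(1/w).$$

The series $1/M_-$ has non-negative coefficients. The identity $M_+(w)=e^{l_0}(1-Y(w))/M_-(1/w)$ therefore shows that $M_+=1-\sum_{n\ge1}a_nw^n$ with $a_n\ge0$. Since $M_+>0$ on $(0,1/\rho)$, we have $\sum a_n\rho^{-n}\le1$. Thus the coefficients $\rho^j(1-\sum_{n\le j}a_n\rho^{-n})$ of $M_+/(1-\rho w)$ are non-negative.

It follows that $V=M_+/((1-\rho w)M_-)$ belongs to $\mathcal V$. Finally, $\Phi=\chi M_-/M_+$ satisfies $\chi\overline M=e^{-l_0}|M_+|^2\Phi$ on $\mathbb T$, so $\Phi\in\mathcal C$. □

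The next lemma is where the number of inertial terms enters.

**Lemma 3.6.** *Let $b\ge2$, $N=b+1$ and $y=1+\cos(\pi/N)$. Let $Q$ be a real polynomial of degree at most $b-1$ such that $(1-w)Q=\Phi V$ with $\Phi\in\mathcal C$ and $V\in\mathcal V$. If $yQ(1)<1$, then there are $K\ge2$ and a probability measure $\nu$ on the $K$-th roots of unity other than $1$ such that*

$$\int\operatorname{Re}\big[(1-w)^2Q(w)(1-\bar w^n)\big]\,d\nu<0,\qquad n=1,\dots,K-1.$$

*Proof.* Put $A=(1-w)Q$ and $D_j=2\sum_{i\ge j}Q_i-A_j/y$. Note that $Q(0)=1$ and $3/2\le y<2$.

*Step 1: $|D_j|<Q(1)$ for $j\ge1$.* Let $m$ be the measure of $\Phi$ in Lemma 2.1. Monotone convergence gives

$$Q(1)=\tau_0V(1),\qquad\text{where }\ \tau_0=\int\frac{dm}{1-\cos\phi}\ge\frac12,\quad V(1)\ge1.$$

In particular both factors are finite, and $Q(1)\ge1/2$. Define $\tau_j=\int\frac{\cos j\phi}{1-\cos\phi}\,dm$ for $j\ge1$, and $\tau_j=\tau_0$ for $j<0$. Then $2\tau_j-\tau_{j-1}-\tau_{j+1}=\Phi_j$ for all $j$. So $\tau_0-\tau_j$ is the sum of the coefficients of $\Phi/(1-w)$ of index less than $j$. Convolving with $V$ gives $\sum_{i\ge j}Q_i=\sum_lV_l\tau_{j-l}$, and hence

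$$D_j=\sum_{l\ge0}V_l\,\delta_{j-l},\qquad\delta_i=2\tau_i-\Phi_i/y.$$

For $i\ge1$,

$$|\delta_i|\le2\int\Big|\frac1{1-\cos\phi}-\frac1y\Big|\,dm\le2\Big(\tau_0-\frac12\Big)+2\Big(\frac1y-\frac12\Big)\le2\tau_0-\frac23.$$

For $i\le0$ we have $|\delta_i|\le2\tau_0$. Therefore, for $j\ge1$,

$$|D_j|\le2\tau_0-\tfrac23+2\tau_0(V(1)-1)=2Q(1)-\tfrac23<Q(1),$$

because $Q(1)<1/y\le2/3$.

*Step 2: a discrete measure.* Let $Z=\{w:w^N=(-1)^b\}$ and $\omega(w)=w+\bar w+2\cos(\pi/N)$. Since $(-w)^N=-1$ on $Z$, we have $\omega\ge0$ there. Define

$$E_n=\frac1N\sum_{w\in Z}\omega(w)\frac{\operatorname{Re}[wQ(w)(1-\bar w^n)]}{|1-w|^2},\qquad n\in\mathbb Z.$$

When $b$ is even, the term at $w=1$ is understood as a limit along $\mathbb T$. Clearly $E_0=0$.

Write $Q=Q(1)+(w-1)Q^\flat$, so that $Q^\flat(0)=Q(1)-1$. On $\mathbb T$ we have

$$(1-w)^2=-w|1-w|^2,\qquad\operatorname{Re}(1-w)=\tfrac12|1-w|^2.$$

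The polynomial $w\omega Q^\flat$ has degree less than $N$, so its average over $Z$ is $Q^\flat(0)$. Hence

$$E_1=-\frac1N\sum_{w\in Z}\omega(w)\big(\tfrac12Q(1)+\operatorname{Re}[wQ^\flat(w)]\big)=1-yQ(1)>0.$$

Put $B=w\omega Q=(1-w)A+2ywQ$. It has degree at most $N$, and

$$B_0=1,\qquad B(1)=2yQ(1),\qquad\sum_{i>j}B_i=yD_j.$$

The increments $\Delta_j=E_{j+1}-E_j$ satisfy

$$\Delta_n-\Delta_{n-1}=\frac1N\sum_{w\in Z}\operatorname{Re}[B(w)\bar w^n],$$

and the right side equals $B_n$ for $1\le n\le b$. Consequently $\Delta_j=y(Q(1)-D_j)$ for $1\le j\le b$. By Step 1 and the value of $\Delta_0=E_1$, we conclude that

$$0<\Delta_j<B(1),\qquad0\le j\le b.$$

*Step 3: odd $b$.* Here $\Delta_{j+N}=-\Delta_j$, so $E_n>0$ for $0<n<2N$. Take $K=2N$, and let $\nu$ have weights proportional to $\omega(w)/|1-w|^4$ on $Z$. The integral in the statement is then a negative multiple of $E_n$.

*Step 4: even $b$.* Here $\Delta_{j+N}=\Delta_j+B(1)$. Thus $\Delta_j>0$ for $j\ge0$ and $\Delta_j<0$ for $j<0$, so $E_n>0$ for all $n\ne0$.

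Replace the node $1$ by $w_K=e^{2\pi\mathrm i/K}$, where $K$ is a large multiple of $N$, and call the resulting sums $E_n^K$. The contribution of the other nodes is bounded in $n$. We have $\operatorname{Re}[w_KQ(w_K)]\to Q(1)>0$ and $\operatorname{Im}[w_KQ(w_K)]=O(1/K)$. So the new node contributes at least $C_1n^2-C_2|n|$ for $|n|\le K/2$, with positive constants independent of large $K$.

Hence there is a fixed $n_1$ such that $E_n^K>0$ for $n_1\le|n|\le K/2$. For $0<|n|<n_1$ we have $E_n^K\to E_n>0$. Fix a sufficiently large $K$ and define $\nu$ as in Step 3. □

**Theorem 3.7.** *For every $b\ge1$,*

$$r_b(\mathcal P_q)=1-\Big(\cos\frac\pi{2b+2}+o(1)\Big)\sqrt q\qquad\text{as }q\to0.$$

*In particular, $r_{b+1}(\mathcal P_q)<r_b(\mathcal P_q)$ for all sufficiently small $q$.*

*Proof.* Theorem 3.3 gives the upper bound on the rate. For the lower bound, take a sequence of triples $(q,\theta,\rho)$ such that

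$$q\to0,\qquad r(\theta,\mathcal P_q)<\rho<1,\qquad(1-\rho)/\sqrt q\to c>0.$$

We must prove $c\le\cos\frac\pi{2b+2}$. By Lemmas 3.5 and 2.1, for $0\le r\le\rho$,

$$\frac{1+r}{1-r}\cdot\frac{\chi(r)}{1-\rho r}\le\frac{1+\rho}{1-\rho}\cdot\frac{\chi(\rho)}{1-\rho^2}=\frac q{(1-\rho)^2}.$$

Taking $r=0$ shows that $c\le1$ and $\rho\to1$.

The polynomials $\chi$ have bounded degree, no zeros in $\mathbb D$, and value $1$ at $0$. So their coefficients are bounded. Along a subsequence, $\chi$ and $X$ converge to one polynomial $\chi_\infty$, and $\Phi\to\Phi_\infty\in\mathcal C$. Then $V\to V_\infty\in\mathcal V$ locally uniformly, and $\chi_\infty=(1-w)\Phi_\infty V_\infty$. The preceding inequality becomes

$$0<\frac{1+r}{(1-r)^2}\chi_\infty(r)\le c^{-2},\qquad0\le r<1.$$

Thus $\chi_\infty=(1-w)^2Q$, where $\deg Q\le b-1$ and $Q(0)=1$. We claim that

$$c^2\le\frac1{2Q(1)}\le\frac12\Big(1+\cos\frac\pi{b+1}\Big).\tag{3.9}$$

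The first inequality follows by letting $r\uparrow1$. The second is an equality for $b=1$, since then $Q\equiv1$.

Suppose that the second inequality fails for some $b\ge2$, and take $K$ and $\nu$ from Lemma 3.6. Its finitely many strict inequalities remain true when $\chi_\infty$ is replaced by $X$, far enough along the sequence. Hence the $K$-periodic numbers $c_n=-\int\operatorname{Re}[X\bar w^n]\,d\nu$ satisfy $c_n\le c_0$. Their sum over a period is zero, so $c_0\ge0$.

Lemma 3.4, applied with rate $1$, $\gamma=0$ and $\gamma'=c_0$, now gives $r(\theta,\mathcal P_q)\ge1$. This is a contradiction, so (3.9) holds. Its right side equals $\cos^2\frac\pi{2b+2}$, which completes the proof. □

**Corollary 3.8.** *Fix $b\ge1$ and restrict $\theta$ to $[0,\infty)^b$. As $q\to0$, the optimal rate is $1-(1+o(1))\sqrt q$ on $\mathcal L_q$ and $1-(2^{-1/2}+o(1))\sqrt q$ on $\mathcal P_q$.*

*Proof.* In the preceding proof, (3.1) shows that the limiting coefficients satisfy $\sum\theta_s=1$ and $Q(1)=\sum s\theta_s$. If they are non-negative, then $Q(1)\ge1$. So (3.9) gives $c^2\le1/2$ on $\mathcal P_q$.

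On $\mathcal L_q$, condition (3.3) gives $\sqrt\chi\in\mathcal C$. By Lemma 2.1,

$$\Big(\frac{1+r}{1-r}\Big)^2\chi(r)\le\Big(\frac{1+\rho}{1-\rho}\Big)^2q,\qquad0\le r\le\rho.$$

The same passage to the limit gives $\chi_\infty=(1-w)^2Q$ and $c^2Q(1)\le1$, so $c\le1$.

Conversely, the one-term methods of Theorems 3.2 and 3.3 attain these constants. Their coefficient tends to $1$ by the argument just given, so it is positive for small $q$. □

Finally, we allow the coefficients in (1.2) to vary. Start with $u_{1-b}=\dots=u_1\ne u^*$. Let $\varepsilon_k(q)$ be the infimum, over all rules for choosing the coefficients, of the worst value of $\|u_{k+1}-u^*\|/\|u_1-u^*\|$ on $\mathcal L_q$. A rule may depend on the horizon, on $\mathcal T$ and on the iterates. The proof below uses incomplete polynomials, as studied in [19].

**Theorem 3.9.** *If $k$ is a positive multiple of $b+1$ and $0<q\le1/12$, then*

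$$-\frac1k\log\varepsilon_k(q)=\frac{2\sqrt{b(b+2)}}{b+1}\sqrt q+O(q)+O\Big(\frac{\log k}k\Big),$$

*with implied constants depending only on $b$.*

*Proof.* Write $k=m(b+1)$ and $n=mb$. By induction, $u_{j+1}-u^*=p_j(\mathcal A)(u_1-u^*)$, where $p_j(1)=1$, $\deg p_j\le j$, and $t^{\lceil j/(b+1)\rceil}$ divides $p_j(t)$. In particular, $t^m$ divides $p_k$.

Conversely, $b$ plain steps followed by one extrapolated step multiply the error by $\mathcal Ap(\mathcal A)$, for any prescribed real $p$ of degree at most $b$ with $p(1)=1$. So every real-rooted polynomial of degree $k$ that is divisible by $t^m$ and equals $1$ at $1$ can be realized.

Put $s=t/(1-q)$ and $J_j(t)=s^mP_j^{(0,2m)}(2s-1)$, where $P_j^{(0,2m)}$ is the Jacobi polynomial [20]. The $J_j$ have real zeros and are orthogonal for $ds$ on $[0,1]$, with squared norms $1/(2j+2m+1)$. Also,

$$J_j(1)=(1-q)^{-m-j}\sum_i\binom ji\binom{j+2m}iq^i,$$

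which increases with $j$.

Let $\mathcal A$ be multiplication by $t$ on $L^2(ds)$, and let the initial error be the constant function $1$. Expand $p_k$ in $J_0,\dots,J_n$ and apply the Cauchy–Schwarz inequality to $p_k(1)=1$. This gives $\varepsilon_k\ge1/((2k+1)J_n(1))$.

In the other direction, realize $J_n/J_n(1)$. A polynomial of degree $k$ has supremum on $0\le s\le1$ at most $k+1$ times its $L^2(ds)$ norm, by its Legendre expansion. Hence $\varepsilon_k\le(k+1)/J_n(1)$.

Let $a=\sqrt{n(n+2m)q}$, so that $a\le n/2$. The sum in $J_n(1)$ is at most $\sum_ia^{2i}/i!^2\le e^{2a}$. Its term with $i=\lfloor a\rfloor$ is at least

$$\frac{a^{2i}}{i!^2}\Big(1-\frac in\Big)^{2i}\ge\exp\big(2a-O(qk)-O(\log k)\big).$$

Since $a/k=\sqrt{b(b+2)q}/(b+1)$ and $(1-q)^{-k}=e^{O(qk)}$, the result follows. □

## 4. Applications

### 4.1. Split variational inclusion problem

Let $\mathcal T$ be given by (1.1) with $\lambda=1/\|\mathcal F\|^2$, and let $u^*$ solve the SVIP.

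Suppose first that both resolvents are affine with self-adjoint linear parts. This covers convex quadratic objectives and split feasibility with closed affine subspaces. The linear part of $\mathcal T$ is $\mathcal A_1\mathcal A_2$, where $\mathcal A_1$ is the linear part of $\mathcal J_\alpha^{\mathcal G_1}$ and $0\preceq\mathcal A_i\preceq I$.

**Theorem 4.1.** *In this affine setting, assume that $\|\mathcal A_2^{1/2}\mathcal A_1\mathcal A_2^{1/2}\|\le1-q$. Then the coefficients of Theorem 3.2 give*

$$\limsup_{k\to\infty}\|u_k-u^*\|^{1/k}\le\Lambda_b^{-1}(q).$$

*No $b$ constant coefficients give a smaller rate on all such problems.*

*Proof.* The sequence $\mathcal A_2^{1/2}(u_k-u^*)$ follows Algorithm 3.1 for the operator $\mathcal A_2^{1/2}\mathcal A_1\mathcal A_2^{1/2}\in\mathcal L_q$. Moreover,

$$u_{k+1}-u^*=\mathcal A_1\mathcal A_2^{1/2}\,\mathcal A_2^{1/2}(z_k-u^*).$$

This gives the upper bound. Every operator in $\mathcal L_q$ occurs with $\mathcal G_2=0$, which gives the lower bound. □

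Theorem 3.3 applies to two nonlinear cases.

- If $\mathcal G_2=0$ and $\mathcal G_1=\partial g$ with $g$ $\eta$-strongly convex, then $\mathcal T\in\mathcal P_q$ for $q=\alpha\eta/(1+\alpha\eta)$.
- If $\mathcal G_1=0$, $\mathcal G_2=\partial g$ with $g$ $\eta$-strongly convex, and $\|\mathcal Fu\|\ge\delta\|u\|$ with $\delta>0$, then $\mathcal T$ is a gradient step for a Moreau envelope composed with $\mathcal F$. It belongs to $\mathcal P_q$ for $q=\frac{\alpha\eta}{1+\alpha\eta}\,\delta^2/\|\mathcal F\|^2$.

The lower bound of Theorem 3.7 holds for every family of split problems that contains the first case.

### 4.2. Least squares problems

The restoration and classification models in [13] are based on minimizing $\frac12\|\mathcal Fu-d\|^2$. If there is no constraint and $\mathcal F^*\mathcal F\succeq q\|\mathcal F\|^2I$, then the gradient step of length $1/\|\mathcal F\|^2$ belongs to $\mathcal L_q$.

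For $b=2$, Theorem 3.2 takes the following form. Put

$$x_\pm=\tfrac14\Big(1+\rho\pm\sqrt{4+(1-\rho)^2}\Big),\qquad\kappa=x_+^2-x_++\tfrac12,$$

and determine $\rho$ from $q=(1-\rho)^2/(1-2\rho x_-+\rho^2)$. Then $S$ in (3.4) is proportional to $(x-x_+)^2$, and the optimal coefficients are

$$\theta_1=\frac{\rho\,(x_+^2+\frac14)}{(1-q)\kappa}-1,\qquad\theta_2=-\frac{\rho^3}{4(1-q)\kappa}.$$

They tend to $(\frac32,-\frac12)$ as $q\to0$. In this limit, the number of iterations per digit of accuracy is smaller by a factor $\sqrt2$ than with the best single constant coefficient, with the same number of operator evaluations per iteration. The negative sign of $\theta_2$ agrees with the observation of Liang [15].

## 5. Conclusion

For a fixed proximity operator of a strongly convex function, we have found the optimal leading constant in the rate of the multi-inertial method with any number of constant coefficients. On affine operators we have also found the exact rate, and the leading constant for variable coefficients.

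Each new term helps, but with constant coefficients the gain requires a negative one. The gap to the optimal first-order constant is of order $b^{-2}$, and three terms already reach about $92\%$ of that constant in the nonlinear class.

We have not determined the exact nonlinear rate at fixed $q$, the joint optimum over stepsize and inertia, or the optimal constant when both operators in the SVIP are nonlinear.
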